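# A Sharp Threshold for Fourier Series Trajectories in the Data Harvesting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many harmonics Fourier series trajectories need in order to harvest data from $M$ targets placed independently and uniformly in a unit square. A fixed number $N$ of agents use $\Gamma$ harmonics each. Arrival rates are bounded above and away from zero, transfers are fast, a target connects to its nearest agent, and the range $r$ is short: $\delta=r\sqrt M\to0$. The cost is the long-run average backlog plus an idling penalty, and all results hold with high probability. If $4N\Gamma/M\to\kappa<1$, every choice of coefficients and base frequencies is worse than the optimal control by a factor of at least $\delta^{-(1-\kappa)/(1+\kappa)+o(1)}$. This exponent is attained when $\kappa>0$ and $r\ge M^{-a_0}$ for a constant $a_0<1/(1-\kappa)$. If $\kappa>1$, Fourier trajectories come within a constant factor of the optimum. For equal base frequencies the transition is exact. With $\lceil M/(4N)\rceil$ harmonics, about half the number used by ordinary interpolation, the agents can pass through every target at a cost within a polylogarithmic factor of the optimum. With one harmonic fewer they cannot pass through all targets.

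## I. Introduction

Mobile agents are often used to carry data from scattered sensors to a base when a connected wireless network is not available. Planning their motion is an infinite-dimensional optimal control problem. A common remedy is to confine each agent to a finite-dimensional family of curves and tune the parameters by a gradient method. This has been done for persistent monitoring with ellipses [3] and with Fourier curves [4], [5]. However well the parameters are tuned, performance is limited by the best member of the family.

For data harvesting, this approach is due to Khazaeni and Cassandras [1], [2]. They optimize sequences of ellipses and truncated Fourier series using Infinitesimal Perturbation Analysis (IPA). They single out randomly placed targets as the case where the Fourier family has an advantage [1, Sec. V]. The number of harmonics is a design choice in their method, and we know of no earlier bound relating it to the cost achievable on random targets.

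Related questions have been studied for other classes of curves. The shortest tour of $M$ random points has length of order $\sqrt M$ [6], which grows to $M^{2/3}$ under a curvature constraint [7]. In [8], metric entropy is used to bound the number of random points on a curve of given regularity, and our lower bound follows that pattern. In geometric interpolation, the times at which a curve meets its data are treated as unknowns, which doubles the number of points one expects a planar curve to fit. For polynomial curves this is the Höllig–Koch conjecture [9], proved in the plane in [10] for ordered data satisfying a convexity condition. Our threshold comes from the same parameter count. Here, however, the points are scattered, their order is free, and the curve must be short.

In this paper, we show that the Fourier family has a threshold at four random targets per harmonic. We work with short ranges and fast transfers, so that delay is caused by travel. We find the exponent of the loss below the threshold, provided the range is not too small, and prove constant-factor optimality above it. For closed curves with equal base frequencies, we locate the threshold to a single harmonic. We also show that a sequence of ellipses through the base, however long, is essentially no better than a sweep that ignores the target positions. The lower bounds apply to the global optimum over each family, so they hold for IPA and for any method that might replace it.

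Section II states the model. Section III estimates the unrestricted optimum. Section IV presents the results for the two trajectory families. Sections V and VI contain examples and conclusions, and the proofs are given in the Appendices.

## II. Problem Formulation

We use the flow model of [1] and identify the plane with $\mathbb C$, writing $\mathrm i$ for the imaginary unit. The mission space is $S=[-1,2]^2$. We assume that: **(A1)** the targets $w_1,\dots,w_M$ are independent and uniform in $\Omega=[0,1]^2$, and the base $w_B\in\Omega$ is fixed. The $N$ agents start at the base and move in $S$ at speed at most one. Their controls may depend on all target positions.

The targets and the base have a common range $0<r\le1$. A target is *visited* when an agent is within distance $r$ of it. As in the experiments of [1], the normalized transfer rate at distance $d$ is $p(d)=\max(0,1-d/r)$.

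Data arrive in the queue $X_i$ of target $i$ at rate $\sigma_i(t)$. They move at rate up to $\mu p$ to the queue $Z_{ij}$ on the connected agent $j$. Each $Z_{ij}$ drains at rate up to $\beta p$ into the base queue $Y_i$. All queues start empty. We assume that: **(A2)** the possibly random arrival rates satisfy $0<\underline\sigma\le\sigma_i(t)\le\bar\sigma$.

For upper bounds we also assume that: **(A3)** $\mu,\beta\ge8\bar\sigma M/r$, and a target in range of several agents connects to a nearest one. (In [1] the agent already connected keeps the connection. The two rules agree for $N=1$.) Our lower bounds on cost hold for all transfer rates and all connection rules.

The objective of [1], with $\alpha\in[0,1]$ and $M_I\ge0$, is
$$J(T)=\frac1T\,E\Big[\int_0^T\Big(\alpha\sum_iX_i-(1-\alpha)\sum_iY_i+M_I\sum_jI_j\Big)dt+\sum_{i,j}Z_{ij}(T)\Big].$$
Here $I_j=\log(1+D^+_{Bj}\prod_iD^+_{ij})$, where $D^+_{ij}$ and $D^+_{Bj}$ are the distances from agent $j$ to the range discs of target $i$ and of the base.

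Since data are conserved, $Y_i=\int_0^t\sigma_i-X_i-\sum_jZ_{ij}$. Substituting this, dropping the term that does not depend on the control, and dividing by $M$ gives the nonnegative cost
$$V(T)=\frac1{MT}\,E\Big[\int_0^T\Big(\sum_iX_i+(1-\alpha)\sum_{i,j}Z_{ij}+M_I\sum_jI_j\Big)dt+\sum_{i,j}Z_{ij}(T)\Big].\tag{1}$$
The expectation is over arrivals, with the targets fixed. We put $V=\limsup_{T\to\infty}V(T)$.

Throughout, $c$ and $C$ are positive constants that may depend on $N,\underline\sigma,\bar\sigma,M_I$, all of which are fixed. The abbreviation w.h.p. means with probability tending to one over the target positions as $M\to\infty$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector or function.

## III. Optimal Control Cost

Let $V^*$ be the infimum of $V$ over all controls, including feedback controls. This is the long-run version of problem **P1** of [1], and it serves as our benchmark. Its order follows from standard traveling salesman estimates.

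*Proposition 1:* There are $c,C>0$ such that, if $\delta=r\sqrt M\le c$, then w.h.p.
$$c\sqrt M\le V^*\le C\sqrt M.$$

*Proof:* See Appendix I.

The ranges of the targets cover an area of at most $\pi\delta^2$. Small $\delta$ therefore describes a sparse network, where mobile agents are most needed.

## IV. Limits of Agent Trajectory Parameterization

We now turn to the parametric problem **P2** of [1], in which each agent follows a prescribed curve at unit speed.

### A. Elliptical Trajectories

An elliptical trajectory is a sequence of complete ellipses in $S$, each passing through the base. Let $V_e$ be the infimum of $V$ over these trajectories, with no limit on the number of ellipses.

*Proposition 2:* If $r\to0$, then w.h.p. $V_e\ge c/(r+M^{-1}\log M)$.

*Proof:* See Appendix II.

For $r\ge M^{-1}\log M$, this bound has the order $1/r$ achieved by sweeping all of $\Omega$ in parallel lanes. For small $\delta$ it exceeds $V^*$ by a factor of order $1/\delta$.

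### B. Fourier Series Trajectories

A Fourier curve with $\Gamma$ harmonics has coordinates
$$\begin{aligned}
s^x(\rho)&=a^x_0+\sum_{n=1}^\Gamma a^x_n\sin(2\pi nf^x\rho+\phi^x_n),\\
s^y(\rho)&=a^y_0+\sum_{n=1}^\Gamma a^y_n\sin(2\pi nf^y\rho+\phi^y_n).
\end{aligned}\tag{2}$$
We require $s(0)=w_B$ and $s(\rho)\in S$ for all $\rho\ge0$. The agent follows the curve by arc length, with $\rho$ increasing indefinitely.

Let $V_\Gamma$ be the infimum of $V$ when each agent has its own coefficients, phases and base frequencies $f^x,f^y>0$. Let $V_\Gamma^=$ be the infimum when each agent has $f^x=f^y$, in which case its curve is closed. Thus $V^*\le V_\Gamma\le V^=_\Gamma$. Define
$$\gamma(\kappa)=\frac{1-\kappa}{1+\kappa}.$$

*Proposition 3:* There is $c>0$ with the following property. Let $\Gamma\ge1$, $D=N(4\Gamma+6)\le M$, $M\ge c^{-2}$ and $\delta\le c$. Then, with probability at least $1-2^{-M}$,
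$$V_\Gamma\ \ge\ \frac{c\sqrt M}{\log(1/\delta)}\;\delta^{-\gamma(D/M)}.\tag{3}$$
The same bound holds for the cost $V(T)$ of all these trajectories at every horizon $T\ge2/r$.

*Proof:* See Appendix II.

The bound allows arbitrary frequency ratios, including irrational ones that make a curve dense in a rectangle. The next result shows that its exponent is attained with equal frequencies.

*Proposition 4:* Suppose that $4N\Gamma/M\to\kappa\in(0,1]$, that $\delta\to0$, and that $r\ge M^{-a_0}$ for a constant $a_0$ with $a_0(1-\kappa)<1$. Then, for every $\varepsilon_0>0$, w.h.p.
$$V_\Gamma^=\le\sqrt M\,\delta^{-\gamma(\kappa)-\varepsilon_0}.$$

*Proof:* See Appendix IV.

*Corollary 1:* Under the conditions of Proposition 4,
$$\frac{\log(V_\Gamma/V^*)}{\log(1/\delta)}\ \longrightarrow\ \frac{1-\kappa}{1+\kappa}\quad\text{in probability},$$
and the same holds for $V_\Gamma^=$.

*Proof:* Combine Propositions 1, 3 and 4. For $\kappa=1$, use $V_\Gamma\ge V^*$ in place of (3). ∎

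The exponent vanishes at four targets per harmonic. With slightly more harmonics, the loss is bounded uniformly in the range.

*Proposition 5:* Fix $\kappa>1$ and let $4N\Gamma\ge\kappa M$. W.h.p. there are $N$ curves (2) with $f^x=f^y$, each of length at most $C_\kappa\sqrt M$, that together pass exactly through all targets. Consequently $V_\Gamma^=\le C'_\kappa\sqrt M$ for every $0<r\le1$.

*Proof:* See Appendix IV.

Finally, the transition can be located exactly.

*Proposition 6:* Let $\Gamma_0=\lceil M/(4N)\rceil$.

*i-* W.h.p. there are $N$ curves (2) with $\Gamma_0$ harmonics and $f^x=f^y$, each of length at most $C\sqrt M\log^{10}M$, that together pass exactly through all targets. Consequently $V^=_{\Gamma_0}\le C\sqrt M\log^{10}M$ for every $0<r\le1$.

*ii-* If $\Gamma<\Gamma_0$, then almost surely no $N$ curves (2) with $f^x=f^y$ pass through all targets. Moreover, $V_\Gamma^==\infty$ for all $r$ below a positive number that depends on the targets.

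*Proof:* See Appendix III.

All three constructions use small coils. If the circle $e^{\mathrm in\theta}$ is perturbed by a trigonometric polynomial $\psi$ of degree $n$, its normal displacement is $\operatorname{Re}(e^{-\mathrm in\theta}\psi)$. As in single-sideband modulation, this can be any real trigonometric polynomial of degree $2n$. All $4n+1$ degrees of freedom that affect the shape can therefore be spent on normal corrections. Tangential corrections are obtained for free by adjusting the visit times.

## V. Examples

We first evaluate the bounds at $r=1/M$. Corollary 1 then gives $V_\Gamma=M^{1/(1+\kappa)+o(1)}$ for all $0<\kappa\le1$. The entries below follow from Propositions 1–5 and involve no simulation.

| Trajectories | Best cost, w.h.p. |
|---|---|
| Any number of ellipses | at least $cM/\log M$ |
| Fourier, fixed $\Gamma$ (five in [1]) | at least $cM/\log M$ |
| Fourier, $N\Gamma\sim M/16$ | $M^{4/5+o(1)}$ |
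| Fourier, $N\Gamma\sim M/8$ | $M^{2/3+o(1)}$ |
| Fourier, $N\Gamma\sim M/4$ | $M^{1/2+o(1)}$ |
| Fourier, $N\Gamma\sim0.26M$ | $\Theta(\sqrt M)$ |
| Unrestricted | $\Theta(\sqrt M)$ |

Our second example shows that Proposition 6 cannot extend to arbitrary layouts. Take one agent and $M$ distinct targets on a line that misses the base. A curve (2) with $f^x=f^y$ meets that line at most $2\Gamma$ times per period. It therefore needs $\lceil M/2\rceil$ harmonics to pass through all targets, which is the number used by ordinary interpolation.

## VI. Conclusions

For uniformly random targets with short ranges and fast transfers, Fourier series trajectories change behavior at four targets per harmonic. Below that number of harmonics, the power loss (3) cannot be removed by any optimization method, and its exponent is exact under the conditions of Proposition 4. With any fixed proportion of extra harmonics, the family contains constant-factor optimal trajectories.

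Our upper bounds are asymptotic existence results, and their constants have not been optimized. We do not show that a gradient method finds these trajectories. It also remains open whether the logarithmic factor in Proposition 6 can be removed.

## Appendix I. Cost Estimates

*Lemma 1:* *i-* If at least $\eta M$ targets are unvisited in every time window of length $L$, then $V(T)\ge\underline\sigma\eta L/2$ for $T\ge2L$.

*ii-* Let $1\le\ell\le M$. Suppose each agent repeats, at unit speed, a closed curve in $S$ through the base of length at most $\ell$. If every target is within $r/2$ of one of these curves, then $V\le C\ell$.

*Proof:* A target unvisited during $[t-L,t]$ has $X_i(t)\ge\underline\sigma L$. All terms of (1) are nonnegative, so *i* follows.

For *ii*, every window of length $\ell$ contains an interval of length $r/2$ during which some agent is within $3r/4$ of $w_i$. The service offered to $X_i$ in that window is at least $\mu r/8\ge\bar\sigma\ell$. The same argument at the base applies to each $Z_{ij}$.

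The content of a flow queue at time $t$ is the supremum, over $t'\le t$, of inflow minus offered service on $[t',t]$. Hence $X_i\le\bar\sigma\ell$. The inflow to $Z_{ij}$ on $[t',t]$ is then at most $\bar\sigma(\ell+t-t')$, so $Z_{ij}\le2\bar\sigma\ell$. Finally, $I_j\le\log(1+5^{M+1})\le CM$. Substituting in (1) proves the claim. ∎

*Proof of Proposition 1:* Any $M+1$ points of $\Omega$ lie on a closed polygon of length at most $C\sqrt M$ [11]. Lemma 1 gives the upper bound.

For the lower bound, put $k=\lceil M/(2N)\rceil$ and $L=c\sqrt M$. If an agent visits $k$ targets within time $L$, they lie on a polygonal path of length at most $L+2kr\le L':=3c\sqrt M$. The expected number of such ordered $k$-tuples is at most
$$M^k\,\frac{(2\pi L'^2)^{k-1}}{(2k-2)!}\le M(Cc^2)^{k-1}.$$
This tends to zero for small $c$. Thus w.h.p. every motion leaves at least $M/2$ targets unvisited in each window of length $L$, and Lemma 1 applies. ∎

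## Appendix II. Lower Bounds

We use two classical inequalities [12, Sec. 5.1] for a trigonometric polynomial $x$ of degree at most $\Gamma$. Bernstein's inequality is $\|x'\|\le\Gamma\|x\|$. Videnskii's inequality states that, for real $x$ and $|\theta|<\omega<\pi$,
$$|x'(\theta)|\le\frac{\Gamma\cos(\theta/2)}{\sqrt{\sin^2(\omega/2)-\sin^2(\theta/2)}}\ \max_{[-\omega,\omega]}|x|.\tag{4}$$

*Lemma 2:* Let $K\ge\Gamma\ge1$ be integers, $0<r\le1$, $L\ge\max(1,Kr)$ and $H=L/(Kr)$. There is a deterministic family of at most $C^KH^{4\Gamma+6}$ sets, each of area at most $CrL$, with the following property. For every arc of length at most $L$ of a curve (2), some member of the family contains the $r$-neighborhood of that arc.

*Proof:* After an affine change of parameter, each coordinate of the arc has the form $v(u)=x(\omega u)$ for $u\in[-1,1]$. Here $x$ is a real trigonometric polynomial of degree at most $\Gamma$ with $\|x\|\le2$, and $v$ has total variation at most $L$. We cover these functions in the maximum norm.

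**1. Frequency.** If $\omega>2\pi L/r$, then $v$ runs through at least $L/r$ full periods. It is then within $r$ of a constant, which is the case $\omega=0$. Otherwise, round $\omega$ down to a multiple of $r/\Gamma$. By Bernstein's inequality this changes $v$ by at most $2r$, and it does not increase the variation. This leaves at most $1+2\pi L\Gamma/r^2\le8K^3H^2$ values of $\omega$.

**2. Sampling.** For fixed $\omega$, the functions $x(\omega u)$ with unrestricted coefficients form a linear space of dimension at most $2\Gamma+1$. We claim that there are points $u_1\le\dots\le u_{7\Gamma}$ such that, throughout this space,
$$\|v\|\le2\max_l|v(u_l)|.\tag{5}$$
For $0<\omega<\pi$, the weight in (4) has integral $2\pi\Gamma$. Split $[-\omega,\omega]$ into $7\Gamma$ intervals of equal weight and take their weighted midpoints. Every value of $v$ is within $\|v\|/2$ of one of these samples, which proves (5). For $\omega\ge\pi$, argue in the same way on $[-\pi,\pi]$ using Bernstein's inequality. The case $\omega=0$ is trivial.

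**3. Coarse covering.** Encode a coordinate function by the integers $\lfloor Kv(u_l)/L\rfloor$. The first has absolute value at most $2K$. The absolute values of the successive differences sum to at most $K+7\Gamma\le8K$. Hence there are at most $C^K$ codes. By (5), functions with the same code differ by at most $2L/K=2Hr$.

**4. Fine covering.** By the usual volume bound, a ball of radius $2Hr$ in our space is covered by $(5H)^{2\Gamma+1}$ balls of radius $r$.

Altogether, the coordinate functions are covered by $C^KH^{2\Gamma+3}$ balls of radius $3r$. Two arcs whose coordinates lie in the same pair of balls are pointwise within $9r$ of each other. For each pair that occurs, choose one arc and take its $10r$-neighborhood. This set has area at most $20rL+100\pi r^2\le CrL$. ∎

*Proof of Proposition 2:* Put $r'=r+M^{-1}\log M$. An ellipse in $S$ has one harmonic and length at most $12$. Lemma 2 with $K=\Gamma=1$, $L=12$ and range $r'$ gives at most $CM^{10}$ sets of area at most $Cr'$. By the Chernoff and union bounds, w.h.p. no ellipse through the base visits more than $CMr'$ targets.

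Also w.h.p., at least $3M/4$ targets are at distance at least $1/4$ from the base. For $r\le1/8$, an ellipse through the base that visits one of them has length at least $1/4$. A window of length $L=c/r'$ meets at most $N(4L+2)$ traversals of such ellipses. For small $c$ and large $M$, these visit at most $M/4$ targets. Lemma 1 applies with $\eta=1/2$. ∎

*Proof of Proposition 3:* Write $\gamma=\gamma(D/M)$ and put
$$L=c\sqrt M\,\delta^{-\gamma},\qquad\eta=1/\log(1/\delta).$$
Then $1\le L\le1/r$ and $H=L/(Mr)=c\delta^{-1-\gamma}\ge1$. Also $rL=c\delta^{1-\gamma}\ge\delta^2$. The identity $(1+\gamma)D=(1-\gamma)M$ gives $H^D(rL)^M=c^{D+M}$.

Apply Lemma 2 with $K=M$ to each agent. The region visited by the team in any window of length $L$ lies in one of at most $C^MH^D$ deterministic sets, each of area at most $CrL$. The probability that one of these sets contains at least $(1-\eta)M$ targets is at most
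$$C^MH^D\,2^M(CrL)^{(1-\eta)M}\le C_1^Mc^{M}\delta^{-2\eta M}=(C_1e^2c)^M,$$
where $C_1$ does not depend on $c$. For small $c$ this is at most $2^{-M}$. Lemma 1 now gives (3), after decreasing the constant. ∎

## Appendix III. Interpolation Along a Coil

Let $\mathcal T_n$ be the space of complex trigonometric polynomials of degree at most $n$. Any $z\in\mathcal T_n$ that lies in $S$ and passes through the base is, after a shift of its parameter, a curve (2) with $n$ harmonics and $f^x=f^y$.

Call a nonempty finite set $F$ of angles *$\Lambda$-regular* if there is a real-linear map $\mathcal A:\mathbb R^F\to\mathcal T_n$ such that
$$\operatorname{Re}\big(e^{-\mathrm in\theta}(\mathcal Ay)(\theta)\big)=y_\theta\quad(\theta\in F),\qquad\|\mathcal Ay\|\le\Lambda\|y\|.\tag{6}$$
Necessarily $\Lambda\ge1$. Subsets of $F$ inherit the property by extending $y$ with zeros.

*Lemma 3:* *i-* The angles $k\pi/(2n)$, $0\le k<4n$, together with $\theta_*=\pi/(4n)$, form a $C\log(2n)$-regular set.

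*ii-* Fix positive integers $p$ and $b\ge4p$, and let $n=pq$, $m=bq$. For all large $q$ and every set $A$ of $4p-1$ residues modulo $b$, the set $F_A=\{2\pi k/m:0\le k<m,\ k\bmod b\in A\}$ is $m^3$-regular.

*Proof:* It suffices to construct, linearly in $y$, a suitably bounded function $G$ with frequencies in $[-2n,0]$ whose real part interpolates $y$. We then take $\mathcal Ay=e^{\mathrm in\theta}G$.

For *i*, put $\theta_k=k\pi/(2n)$ and
$$P(\theta)=\frac1{4n}\Big(1+2\sum_{l=1}^{2n-1}e^{-\mathrm il\theta}+e^{-2\mathrm in\theta}\Big).$$
The real part of $P$ is one at $\theta_0$ and zero at the other $\theta_k$. Summing the geometric series gives $|P(\theta)|\le\min(1,C/(n|\theta|))$ on $[-\pi,\pi]$. Thus $G_0=\sum_ky_kP(\cdot-\theta_k)$ has norm at most $C\log(2n)\|y\|$. Take
$$G=G_0+\big(y_*-\operatorname{Re}G_0(\theta_*)\big)\,\mathrm ie^{-2\mathrm in\theta}.$$
This works because $\operatorname{Re}(\mathrm ie^{-2\mathrm in\theta})=\sin2n\theta$ vanishes at each $\theta_k$ and equals one at $\theta_*$.

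For *ii*, put $\theta_k=2\pi k/m$. For $\theta_k\in F_A$ define
$$P_k(\theta)=\left(\frac{\sin(q(\theta-\theta_k)/2)}{q\sin((\theta-\theta_k)/2)}\right)^2\prod_{l\in A,\ l\not\equiv k\ (\mathrm{mod}\ b)}\frac{\sin(q(\theta-\theta_l)/2)}{\sin(\pi(k-l)/b)}.$$
This equals one at $\theta_k$ and zero on the rest of $F_A$. The product has $4p-2$ factors, so $P_k$ is a real trigonometric polynomial of degree at most $q-1+(2p-1)q<2n$. Also $\|P_k\|\le b^b$.

Delete the positive frequencies of $P_k$ and double the coefficients of the negative ones. This gives $G_k$ with $\operatorname{Re}G_k=P_k$ and $\|G_k\|\le(4n+1)b^b$. Then $G=\sum_ky_kG_k$ has norm at most $m^3\|y\|$ for large $q$. ∎

*Lemma 4:* Let $F$ be $\Lambda$-regular, let $0<h\le1/(24\Lambda^2)$, and let $g\in\mathcal T_n$ satisfy $\|g'\|\le n/(8\Lambda)$. For $u=(y,\tau)\in[-h,h]^F\times[-h,h]^F$, define
$$z_y(\theta)=e^{\mathrm in\theta}+g(\theta)+(\mathcal Ay)(\theta),\qquad\Phi(u)=\big(z_y(\theta+\tau_\theta/n)\big)_{\theta\in F}.$$
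Then $\|\Phi(u)-\Phi(u')\|\ge\|u-u'\|/(4\Lambda)$. Moreover, the image of $\Phi$ contains every vector within $h/(4\Lambda)$ of $\Phi(0)$.

*Proof:* Let $\mathcal Lu=((\mathcal Ay)(\theta)+\mathrm ie^{\mathrm in\theta}\tau_\theta)_{\theta\in F}$. By (6), $\|y\|\le\|\mathcal Lu\|$ and $\|\tau\|\le(1+\Lambda)\|\mathcal Lu\|$. Hence $\mathcal L$ is a real-linear bijection onto $\mathbb C^F$ with $\|\mathcal L^{-1}\|\le2\Lambda$.

By Bernstein's inequality, the derivative of $\Phi-\mathcal L$ with respect to $y$ has norm at most $\Lambda h$. Its derivative with respect to $\tau$ has norm at most $h+\|g'\|/n+\Lambda h$. These bounds sum to at most $1/(4\Lambda)$, which proves the first claim.

If $\|v-\Phi(0)\|\le h/(4\Lambda)$, the map $u\mapsto u+\mathcal L^{-1}(v-\Phi(u))$ has Lipschitz constant at most $1/2$ and moves the origin by at most $h/2$. It maps the cube into itself, and its fixed point satisfies $\Phi(u)=v$. ∎

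*Proof of Proposition 6:* For *i*, put $n=\Gamma_0$. Add independent uniform points if necessary, and give each agent $4n$ targets. It suffices to treat one agent. We call its targets and the base *sites*. We will arrange all sites but one at the corners of a slowly moving square.

**1. Subdivision.** Let $\Lambda=C\log(2n)$ be as in Lemma 3. Choose an even integer $\nu$ of order $\log^3n$ with $\nu\ge C_1\Lambda^3$, where $C_1$ is a sufficiently large constant. Divide $\Omega$ into equal square *cells* of side $2a$, with $a$ of order $n^{-1/2}\log^{10}n$. Divide each cell into $4\nu^2$ *pixels* of side $a/\nu$.

The mean number of targets per pixel is $\lambda=4n(a/\nu)^2$, of order $\log^{14}n$. Put $\Delta=\sqrt{\lambda\log n}$, so that $\nu^2\Delta=o(\lambda)$. By the Chernoff bound, w.h.p. every pixel contains $\lambda+O(\Delta)$ sites. Set aside one target $w_*$ from a pixel touching the center of $\Omega$. Exactly $4n$ sites remain.

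**2. Choosing squares.** Call a pixel $P\subset[0,1-a]^2$ an *anchor*. A *square* at $P$ consists of the four pixels $P$, $P+a$, $P+a+\mathrm ia$ and $P+\mathrm ia$. We choose squares with repetitions. The *demand* of a pixel is the number of chosen squares that contain it.

First choose one square at each anchor that is not in the lower left quarter of a cell. This contributes at most four to any demand. The $\nu^2$ squares anchored in the lower left quarter of a cell partition that cell, and each copy of one adds four to the cell's demand.

Order the cells along a path of adjacent cells. For each $j$ in turn, choose the number of these copies in cell $j$ so that the demand of the first $j$ cells falls short of their number of sites by $0$, $1$, $2$ or $3$. This number is $\nu^2(\lambda+O(\Delta))$. Spread the copies as evenly as possible over the $\nu^2$ anchors.

Every anchor now has a square, and every pixel has demand $\lambda+O(\Delta)$. The total demand is a multiple of four within three of $4n$. There are therefore exactly $n$ squares.

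**3. Assigning sites.** Form a spanning tree of the pixel grid from a spanning tree in each cell and one edge between consecutive cells. Consider the unique flow on this tree that turns site counts into demands. It is integral, and each edge carries at most $6+O(\nu^2\Delta)=o(\lambda)$ units. Each pixel can therefore supply all its outgoing flow from its original sites. Thus all demands can be met by assigning each site to its own pixel or an adjacent one.

**4. Ordering.** The anchor grid has an even side, so it has a Hamiltonian cycle. List the squares along this cycle, and let $v_0,\dots,v_{n-1}$ be their centers. Cyclically consecutive centers are at most $a/\nu$ apart. With $R=a(1+\mathrm i)/2$, the $4n$ sites can be labeled so that
$$|x_{4l+k}-v_l-R\,\mathrm i^k|\le2a/\nu\qquad(0\le l<n,\ 0\le k<4).$$
Since every anchor occurs, we can start the list so that $|w_*-v_0-Re^{\mathrm i\pi/4}|\le a/\nu$.

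**5. Interpolation.** Interpolate the values $v_l$ at the angles $2\pi l/n$ by a periodic piecewise linear function. Its Lipschitz constant is at most $na/\nu$. Convolution with a Jackson kernel of degree at most $n$ changes a function with Lipschitz constant $L$ by at most $CL/n$ and does not increase that constant [13, Ch. 7]. We obtain $v\in\mathcal T_n$ within $Ca/\nu$ of the interpolant, with $\|v'\|\le na/\nu$.

Apply Lemma 4 with $g=v/R$, $h=1/(24\Lambda^2)$ and the angles of Lemma 3*i*. The vector of all $4n+1$ sites, divided by $R$, is within $C/\nu$ of $\Phi(0)$. For large $C_1$, we have $\|g'\|\le n/(8\Lambda)$ and $C/\nu\le h/(4\Lambda)$. Hence some curve $Rz_y\in\mathcal T_n$ passes through all the sites. It stays within $Ca$ of $\Omega$, and its length is at most $Cna\le C\sqrt n\log^{10}n$. Lemma 1 completes the proof of *i*.

For *ii*, put $k=4\Gamma+1$. The curves $z\in\mathcal T_\Gamma$ with $z(0)=w_B$ have $4\Gamma$ real parameters. The tuples $(z(\theta_1),\dots,z(\theta_k))$ therefore form a smooth image of $\mathbb R^{2k-1}$ in $\mathbb R^{2k}$, which is a null set. Almost surely, each such curve contains at most $4\Gamma$ targets. Since $4N\Gamma<M$, any $N$ of them miss a target.

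The curves that lie in $S$ form a compact set. The largest distance from a target to the union of $N$ such curves is continuous and positive, so it has a positive minimum. If $r$ is below this minimum, some target is never visited and $V=\infty$. ∎

## Appendix IV. Packing and Joining Coils

We divide the targets into groups that lie on or near small coils, and then join the coils into one curve. The first lemma allows the group size to grow. Its proof replaces one group at a time, in the manner of Lindeberg. It also combines a second moment estimate with concentration, an idea used for random graphs in [14].

We use the following case of the Efron–Stein inequality [15, Ch. 3]. If a function of $l$ independent variables changes by at most $m$ when one variable changes, then its variance is at most $lm^2/2$.

*Lemma 5:* Let $\xi\in\mathbb C^m$ be a random vector with $\|\xi\|\le3$ and support $\mathcal K$. Suppose that any $s\ge2$ of its coordinates have a joint density at most $B^{s-1}$, where $B\ge1$. Let
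$$0<\eta\le\tfrac12,\qquad0<R\le\eta/12,\qquad MR^2\ge30m^4B/\eta^3.\tag{7}$$
With probability at least $1-m^2/(\eta^2M)$, all but at most $4\eta M$ targets can be partitioned into tuples $(v+Rx_k)_{k}$ with $v\in\Omega$ and $x\in\mathcal K$.

*Proof:* Call such tuples *good*. Let $v$ be uniform in $\Omega$ and independent of $\xi$. Let $Q$ be the law of $(v+R\xi_k)_k$ reduced modulo $\mathbb Z^2$. A sample from $Q$ is good with probability at least $1-12R\ge1-\eta$.

Each coordinate of this sample is uniform and independent of $\xi$. For any $s\ge2$ coordinates of $\xi$, the $s-1$ differences from the first have density at most $9\pi B^{s-1}$. After multiplication by $R$, these differences have modulus at most $1/4$, so reduction modulo $\mathbb Z^2$ is injective on them. Thus, for every $s\ge1$, each marginal of $Q$ on $s$ coordinates has density at most $B_1^{s-1}$, where $B_1=30B/R^2$. Let $f$ be the density of $Q$.

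For a list of $M$ points, let $U$ be the least number left over by a family of disjoint good tuples. This function is symmetric and changes by at most $m$ when one point changes. Let $U_k$ be its mean when the list consists of $k$ independent samples from $Q$ and $M-km$ independent uniform points. Let $k_0$ be the least integer with $M-k_0m<\eta M$. Since $\eta M\ge m$, we have $k_0m\le M$. Using the good tuples among the $k_0$ samples gives $U_{k_0}\le2\eta M$.

Fix $k<k_0$ and condition on the first $k$ samples. There remain $l=M-km\ge\eta M$ uniform points $x_1,\dots,x_l$. Let $W$ be the average of $f(x_{\pi(1)},\dots,x_{\pi(m)})$ over all injections $\pi$. Then $EW=1$. By the symmetry of $U$, replacing $m$ of the uniform points by a sample from $Q$ changes its conditional mean by exactly $\operatorname{Cov}(U,W)$.

Consider two injections whose images share $s$ indices. The expected product of their terms in $W$ is one if $s=0$. If $s\ge1$, integrating out the unshared variables of the first term shows that it is at most $B_1^{s-1}$. For two random injections, the probability of sharing $s$ indices is at most $(m^2/l)^s$. By (7), $m^4B_1/l\le\eta^2$, so
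$$\operatorname{Var}W\le\sum_{s\ge2}(m^2/l)^sB_1^{s-1}\le2m^4B_1/l^2.$$
The Efron–Stein and Cauchy–Schwarz inequalities now give
$$|U_{k+1}-U_k|\le m\sqrt{m^4B_1/l}\le\eta m.$$
Summing over $k$ gives $U_0\le3\eta M$. For $M$ uniform points, $\operatorname{Var}U\le Mm^2/2$, and Chebyshev's inequality finishes the proof. ∎

*Lemma 6:* Fix $0<\varepsilon<1$ and $k\ge1$. Let $n\ge1/\varepsilon$, $0<R\le1/4$ and $v_1,\dots,v_K\in\Omega$. Put $K'=K+4R^{-2}$. Given $z_l\in\mathcal T_n$ with $\|z_l-v_l\|\le2R$, there is a trigonometric polynomial $\hat z$ such that:

*i-* its degree is at most $(1+\varepsilon)^2nK'$, its length is at most $CnRK'$, and it stays within $2R$ of $\Omega$;

*ii-* for some affine maps $t_l$, we have $|\hat z(t_l(\theta))-z_l(\theta)|\le C_{k,\varepsilon}Rn^{-k}$ whenever $|\theta|\le\pi+\varepsilon$.

For fixed centers $v_l$, the maps $t_l$ are fixed and $\hat z$ depends continuously on the $z_l$.

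*Proof:* Divide $\Omega$ into a square grid with an even number of cells per side, between $1/R$ and $2/R$. Add a constant curve at the center of each cell. List the resulting $K_1\le K'$ curves by the cells containing their centers, following a Hamiltonian cycle of the grid. Consecutive centers are then at most $3R$ apart. Extend the list periodically to $l\in\mathbb Z$.

Fix a nonnegative Schwartz function $\varphi_0$ with integral one and spectrum in $[-1,1]$. Put $\varphi(t)=\varepsilon n\varphi_0(\varepsilon nt)$ and $T_0=2\pi(1+\varepsilon)$. Let $l(s)$ be the integer nearest to $s/T_0$, and define
$$\tilde z(t)=\int_{\mathbb R}\varphi(t-s)\,z_{l(s)}\big(t-l(s)T_0\big)\,ds.\tag{8}$$
Equivalently, $\tilde z(t)=\sum_l(\varphi*\mathbf 1_{[-T_0/2,T_0/2]})(t-lT_0)\,z_l(t-lT_0)$. This is the $K_1T_0$-periodization of a Schwartz function with spectrum in $[-(1+\varepsilon)n,(1+\varepsilon)n]$. By Poisson summation, rescaling its period to $2\pi$ gives a trigonometric polynomial $\hat z$ of the stated degree. Since (8) is a convex combination, the curve stays within $2R$ of $\Omega$.

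The ordering gives $\|z_{l(s)}-v_{l(t)}\|\le CR(1+|t-s|)$. Bernstein's inequality gives $\|z_l'\|\le2nR$. Differentiate (8), using $\int\varphi'=0$ to subtract $v_{l(t)}$ in the term containing $\varphi'$. This yields $|\tilde z'|\le CnR$ and proves the length bound.

Finally, let $t=jT_0+\theta$ with $|\theta|\le\pi+\varepsilon$. Then $l(s)=j$ whenever $|t-s|<\varepsilon$. Hence
$$|\tilde z(t)-z_j(\theta)|\le CR\int_{|u|\ge\varepsilon}(1+|u|)\varphi(u)\,du\le C_{k,\varepsilon}Rn^{-k}.$$
Continuity is clear from (8). ∎

Below the threshold, a coil must pass near more targets than it has parameters. The next lemma constructs a well-spread distribution of such groups.

*Lemma 7:* Fix positive integers $p$ and $b\ge4p$, and put $\kappa'=(4p-2)/(b-1)$. Let $n=pq$ and $m=bq$, with $q$ sufficiently large. For every $0<d\le1$ there is a random vector $\xi\in\mathbb C^m$ such that:

*i-* for every vector in its support, some $z\in\mathcal T_n$ with $\|z\|\le2$ passes within $d$ of all its coordinates;

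*ii-* any $s\ge2$ coordinates have a joint density at most $(m^{48}d^{\,\kappa'-1})^{s-1}$.

*Proof:* Put $\Lambda=m^3$, $h=m^{-8}$ and $\theta_k=2\pi k/m$. For each residue set $A$ in Lemma 3*ii*, let $\mathcal A_A$ be its operator. Choose independently $y^A$ uniform in $[-h,h]^{F_A}$, $\tau_k$ uniform in $[-h,h]$, and $\zeta_k$ uniform in the closed unit disc. Define
$$\psi=\sum_A\mathcal A_Ay^A,\qquad z(\theta)=e^{\mathrm in\theta}+\psi(\theta),\qquad\xi_k=z(\theta_k+\tau_k/n)+d\zeta_k.$$
We have $\|\psi\|\le2^b\Lambda h\le m^{-4}$, and this remains true if some entries of the $y^A$ are set to zero. Property *i* follows.

Let $I$ be a set of $s$ indices. Choose $A$ to consist of the residue of one index in $I$ and the $4p-2$ other residues most frequent in $I$. Let $I'$ be the indices of $I$ with residues in $A$. Then $|I'|\ge1+\kappa'(s-1)$, so
$$|I\setminus I'|\le(1-\kappa')(s-1).\tag{9}$$

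Condition on all variables except $(y^A_k,\tau_k)_{k\in I'}$. Apply Lemma 4 with $g$ equal to the fixed part of $\psi$. The values of these free variables that place $(\xi_k)_{k\in I'}$ in a given product of discs of radius $t$ form a set of diameter at most $8\Lambda t$. This set has probability at most $(4\Lambda t/h)^{2|I'|}$. Hence $(\xi_k)_{k\in I'}$ has density at most $(4\Lambda/h)^{2|I'|}\le m^{24|I'|}$.

Next condition instead on $\psi$ and $(\tau_k,\zeta_k)_{k\in I'}$. These determine $(\xi_k)_{k\in I'}$, and the other $\xi_k$ are conditionally independent. On $[-h,h]$,
$$\frac{\partial}{\partial\tau}\operatorname{Im}\big(e^{-\mathrm in\theta_k}z(\theta_k+\tau/n)\big)\ge\cos h-\|\psi\|\ge\tfrac12.$$
Thus $z(\theta_k+\tau_k/n)$ lies in any given disc of radius $d$ with probability at most $2d/h$. The conditional density of each remaining $\xi_k$ is therefore at most $2/(\pi hd)\le m^8/d$.

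By (9), the joint density on $I$ is at most $m^{24s}d^{-(1-\kappa')(s-1)}$. Since $s\le2(s-1)$, property *ii* follows. ∎

*Proof of Proposition 4:* Divide the targets by index into $N$ nearly equal groups. For each group the hypotheses hold with one agent, a slightly larger $a_0$, and $\delta$ changed by a bounded factor. We may therefore assume $N=1$.

The hypotheses give $a_0>1/2$, $\delta^{-1}\le M^{a_0-1/2}$ and $(a_0-\tfrac12)\gamma(\kappa)<\tfrac12$. Choose integers $p,b$ with $4p/b<\kappa$ and with $\kappa'=(4p-2)/(b-1)$ close to $\kappa$. Choose also a small $\chi>0$. Writing $\gamma'=\gamma(\kappa')$, we can ensure that
$$\gamma'+60\chi<\gamma(\kappa)+\varepsilon_0,\qquad(a_0-\tfrac12)(\gamma'+62\chi)<\tfrac12.\tag{10}$$
Fix $0<\varepsilon<1$ with $(1+\varepsilon)^24p/b<\kappa$. Constants below may depend on these choices. Set
$$q=\lceil\delta^{-\chi}\rceil,\quad n=pq,\quad m=bq,\quad R=\frac{m^{60}\delta^{-\gamma'}}{\sqrt M},\quad d=\frac r{4R},\quad\eta=m^{-2}.$$

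We apply Lemma 5 to the vector of Lemma 7, with $B=m^{48}d^{\,\kappa'-1}$. Clearly $d\le1$. By (10), $m^2R\to0$. Hence $R\le\eta/12$ for large $M$, and the failure probability $m^6/M$ tends to zero. The last condition in (7) holds for large $M$ because
$$MR^2(r/R)^{1-\kappa'}=m^{60(1+\kappa')}\ge120\,m^{58}.$$

Thus w.h.p. all but at most $4M/m^2$ targets fall into groups of size $m$, each within $Rd=r/4$ of a curve $v+Rz$ with $z\in\mathcal T_n$ and $\|z\|\le2$. Represent the base and each leftover target by a constant curve.

Join all these curves by Lemma 6. Here $K'\le(1+o(1))M/m$, so the resulting degree is at most
$$(1+\varepsilon)^2(1+o(1))Mp/b\le\Gamma.$$
Since $R/r\le m^{60+2/\chi}$, taking $k=61+2/\chi$ makes the joining error at most $r/8$ for large $M$. A translation by at most $r/8$ then makes the curve pass through the base. The translated curve lies in $S$ and passes within $r/2$ of every target.

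Its length is at most $CMR$, which is both $o(M)$ and at most $C\sqrt M\,\delta^{-\gamma'-60\chi}$. Lemma 1 and (10) finish the proof. ∎

*Proof of Proposition 5:* By dividing the targets among the agents and decreasing $\kappa$ slightly, we may again assume $N=1$. Fix $0<\varepsilon\le1/2$ with $(1+\varepsilon)^2(1+6\varepsilon)\le\kappa$.

Use the $m=4n$ equally spaced angles of Lemma 3*i*, represented in $[-\pi,\pi]$. Put
$$\Lambda=C\log(2n),\qquad h=1/(24\Lambda^2),\qquad d=h/(8\Lambda).$$
Since $d$ has order $\log^{-3}(2n)$, we can fix $n\ge1/\varepsilon$, independently of $M$, so that $C_{1,\varepsilon}/n\le d$ in Lemma 6.

Let $\xi_0,\dots,\xi_{m-1}$ be independent, with $\xi_k$ uniform in the disc of radius $d$ about $\mathrm i^k$. Apply Lemma 5 with $B=d^{-4}$, $\eta=\varepsilon/m$ and $R=C_\kappa/\sqrt M$. Choose $C_\kappa$ so large that (7) holds for large $M$ and $4R^{-2}\le\varepsilon M/m$. W.h.p. we obtain at most $M/m$ groups and at most $4\varepsilon M/m$ leftover targets.

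We remove the joining error by a fixed point argument. Let $x\in\mathbb C^{M+1}$ list the targets and the base, and let $\|\tilde x-x\|\le Rd$. For a group with center $v$, the corresponding entries of $(\tilde x-v)/R$ are within $2d=h/(4\Lambda)$ of $(\mathrm i^k)_k$. Lemma 4 with $g=0$ gives a curve $v+Rz_y$ through that group's entries of $\tilde x$, with $\|z_y\|\le2$. The curve and its interpolation angles depend continuously on $\tilde x$, because $\Phi^{-1}$ is Lipschitz. These angles have absolute value at most $\pi+\varepsilon$. For the base and each leftover target, use the constant curve at its entry of $\tilde x$, with its true position as center and angle zero.

Join these curves by Lemma 6, and evaluate $\hat z$ at the images of the interpolation angles under the maps $t_l$. This defines a continuous map $\Psi$ with $\|\Psi(\tilde x)-\tilde x\|\le Rd$. The map
$$\tilde x\longmapsto x+\tilde x-\Psi(\tilde x)$$
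sends the ball $\|\tilde x-x\|\le Rd$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(\tilde x)=x$. The corresponding curve lies in $S$ and passes exactly through the base and every target.

For large $M$ we have $K'\le(1+6\varepsilon)M/m$. The degree is therefore at most $\kappa M/4\le\Gamma$, and the length is at most $CMR=O_\kappa(\sqrt M)$. Lemma 1 gives the cost bound. ∎
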